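\documentclass[11pt,a4paper,reqno]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{graphicx}
\usepackage{tikz}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\fP}{\mathfrak{P}}
\newcommand{\fH}{\mathfrak{H}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dH}{d_{\mathrm{H}}}

\title{Multishot Gains against Restricted Adversaries\\ that Change the Attacked Edges}
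\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study zero-error communication over repeated uses of a network whose intermediate nodes have no memory, when a restricted adversary may attack different edges in every round. Over every fixed alphabet, we construct networks with one terminal, one intermediate node and one adversary whose multishot capacity converges to the Singleton Cut-Set Bound $k$, although their one-shot capacity is only $(1/2+o(1))k$. With $i$ uses the capacity is at least $(1-1/i)k$, and no finite number of uses gives $k$. Over the binary alphabet, and with several adversaries acting on disjoint sets of edges, the one-shot capacity can be as small as $O(\log k)$ while the limit is still exactly $k$. We also prove a multishot Plotkin bound, which limits the gain when a single adversary can attack the edges entering the terminal and its power exceeds the Plotkin threshold.
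\end{abstract}

\section{Introduction}

In network coding, intermediate nodes compute their outgoing symbols from their incoming ones~\cite{ACLY}. If an adversary may corrupt any $t$ edges and the alphabet is large, then a cut-set bound gives the capacity, and a single use of the network attains it~\cite{YC,SKK}. The picture changes when the adversary is confined to a set of vulnerable edges. Beemer, K{\i}l{\i}\c{c} and Ravagnani~\cite{BKR} showed that the one-shot capacity can then fall short of the Singleton Cut-Set Bound of~\cite{RK}; see~\cite{HKKR} for recent one-shot results.

Cotardo, Matthews, Ravagnani and Shapiro~\cite{CMRS0,CMRS} asked how much of this loss is recovered by using the network many times. They distinguish an adversary that keeps attacking the same edges (Scenario A.1) from one that chooses its edges again in each round (Scenario A.2). In Scenario A.1 they find that the capacities of the Diamond Network and of the Butterfly Network tend to the cut-set bound. In Scenario A.2, every capacity that they report equals the one-shot capacity. Small gains in Scenario A.2 are known for parallel binary edges with one error. Four edges carry $2$ messages in one use and $5$ in two uses~\cite{RK}, and for five edges the numbers are $4$ and $20$~\cite{Sason}. Large gains are known for abstract channels~\cite{AO}. In a network, however, the channel is determined by the topology and the choice of node functions, and a one-shot bound has to hold for all such choices.

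This leaves two basic questions about Scenario A.2. Can the gain be a constant fraction of the capacity, even when the capacity is large? Can repeated use reach a cut-set bound that one use misses? We answer both in the affirmative, with a single terminal and memoryless nodes. Over every fixed alphabet there are networks with one intermediate node and one adversary whose one-shot capacity is about half of the Singleton Cut-Set Bound, and whose multishot capacity converges to that bound (Theorem~\ref{main} and Corollary~\ref{half}). For suitable numbers of parallel edges and errors, two uses already almost double the capacity per use. Over the binary alphabet, with several adversaries on disjoint sets of edges as in~\cite{RK}, the gain can be exponential, and again we compute the limit exactly (Theorem~\ref{several}). We do not determine the largest gain possible against one adversary. Theorem~\ref{plotkin} bounds it for a class of networks that contains our single-adversary examples.

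The construction starts from the classical observation that a graph and its complement together distinguish all pairs of vertices~\cite{Shannon,Lovasz}. We choose the two graphs so that both have good vector colorings in the sense of~\cite{KMS}. This exploits the gap between the Lov\'asz and Delsarte bounds~\cite{Schrijver}, which is also behind the example in~\cite{Sason}; see~\cite{Balla} for related extremal questions. To meet the cut-set bound, two messages must moreover be distinguished in a round in which they differ on a reliable bottleneck. In graph terms this is a categorical product with a complete graph~\cite{Simonyi}, and such a product can destroy most of the capacity~\cite{Zeiss}. We avoid the loss by storing the first difference of two messages in a running sum until their second difference occurs.

Sections~\ref{example} and~\ref{prelim} present the main example and the model. Section~\ref{multi} contains the codes and the capacity computations, and Section~\ref{bound} the multishot Plotkin bound. Section~\ref{conclusion} summarizes the results. The pair of complementary graphs is constructed in Appendix~\ref{app}.

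\section{Motivating Example}\label{example}

Let $k,n,t$ be positive integers with $k\le n-2t$. The \textbf{Bypass Network} $\fP_{k,n,t}$ of Figure~\ref{fig} has $k$ reliable edges from the source $S$ to a node $V$. It has $n-2t$ vulnerable edges from $V$ to the terminal $T$, and $2t$ vulnerable edges from $S$ to $T$, which we call the \emph{bypass}. In each round the adversary corrupts up to $t$ of the $n$ vulnerable edges. We also consider the network $\fH_{n,t}$, which consists of $n$ parallel vulnerable edges from $S$ to $T$, with up to $t$ errors per round.

\begin{figure}[h!]
\centering
\begin{tikzpicture}[>=stealth,thick,
  v/.style={circle,draw,minimum size=22pt,inner sep=0pt}]
\node[v] (S) at (0,0) {$S$};
\node[v,fill=gray!20] (V) at (3.6,1.5) {$V$};
\node[v] (T) at (7.2,0) {$T$};
\draw[->] (S) -- node[above,sloped] {\small $k$ edges} (V);
\draw[->,dashed] (V) -- node[above,sloped] {\small $n-2t$ edges} (T);
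\draw[->,dashed] (S) -- node[below] {\small $2t$ edges} (T);
\end{tikzpicture}
\caption{The Bypass Network $\fP_{k,n,t}$. Dashed edges are vulnerable.}\label{fig}
\end{figure}

Take the binary alphabet and $2t=(1/2+\eps)n$, with $\eps$ small and $n$ large. In one use, the error-free words arriving at $T$ must have pairwise distance greater than $2t$. By the Plotkin bound, at most $\log_2(1/\eps)$ bits can be sent, whatever $V$ does.

The bypass alone distinguishes no two messages, so no scheme sends more than $k$ bits per use. We will show that this rate is approached for all $k$ up to almost $2\log_2(1/\eps)$. Over $i$ uses, the source sends $i-1$ free $k$-bit symbols and one check symbol to $V$, which applies the same function in every round. The bypass carries a function of the current symbol and of a running sum of the earlier ones. Any two messages are distinguished in the first or the second round in which their symbols differ.

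\section{Network Decoding over Several Rounds}\label{prelim}

We follow the framework of~\cite{RK,BKR,CMRS}, with a single terminal. The alphabet is $\mA=\Z_q$ for an arbitrary integer $q\ge2$. We put $\theta=1-1/q$ and write $\dH$ for the Hamming distance.

A \textbf{network} $\mN$ is a finite acyclic directed multigraph with a source $S$ and a terminal $T$, in which every edge lies on a path from $S$ to $T$. Each edge carries one symbol per round. A \textbf{network code} $\mF$ assigns to each intermediate node a function from its incoming symbols to its outgoing symbols. The adversary knows everything, and may change the symbols on up to $t$ edges of a fixed set $\mU$. For an input $x\in\mA^{\deg^+(S)}$, let $\Omega_\mF(x)$ be the set of words that $T$ can receive. We say that $x$ and $x'$ are \textbf{separated} by $\mF$ if $\Omega_\mF(x)\cap\Omega_\mF(x')=\emptyset$.

In Scenario A.2, $i$ uses of the network are described by the product $\Omega_{\mF_1}\times\dots\times\Omega_{\mF_i}$. The source and the terminal code across rounds, while an intermediate node sees only the current round.

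\begin{definition}
A code $C\subseteq(\mA^{\deg^+(S)})^i$ is \textbf{unambiguous} for $\mF_1,\dots,\mF_i$ if, for any two distinct $c,c'\in C$, there is a round $j$ such that $c_j$ and $c_j'$ are separated by $\mF_j$. The \textbf{$i$-shot capacity} $C_i(\mN)$ is the maximum of $\frac1i\log_q|C|$ over all network codes and all unambiguous codes.
\end{definition}

The alphabet and the adversary are omitted from the notation. Our upper bounds allow the network code to vary with the round, whereas our constructions use the same network code in all rounds. The \textbf{Singleton Cut-Set Bound} of~\cite{RK} is the number
\[
\min_{\mE'}\big(|\mE'\setminus\mU|+\max\{0,|\mE'\cap\mU|-2t\}\big),
\]
where $\mE'$ ranges over the edge cuts between $S$ and $T$. A cut of $\fP_{k,n,t}$ contains the bypass and one of the other two bundles, so this number is $\min\{k,n-2t\}=k$.

A network code for $\fP_{k,n,t}$ is a function $\mF:\mA^k\to\mA^{n-2t}$, and an input is a pair $(a,y)\in\mA^k\times\mA^{2t}$. The set $\Omega_\mF(a,y)$ is the Hamming ball of radius $t$ around $(\mF(a),y)$. Hence $(a,y)$ and $(a',y')$ are separated if and only if
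\begin{equation}\label{sep}
\dH(\mF(a),\mF(a'))+\dH(y,y')>2t.
\end{equation}

\begin{proposition}\label{easy}
Let $\fP=\fP_{k,n,t}$.
\begin{enumerate}[label=\textup{(\arabic*)}]
\item We have $C_i(\fP)\le k$ for all $i$. If equality holds for some $i$, then $C_1(\fP)=k$.
\item If $2t=(\theta+\eps)n$ with $\eps>0$, then $C_1(\fP)\le C_1(\fH_{n,t})\le\log_q(1/\eps)$.
\end{enumerate}
\end{proposition}

\begin{proof}
By~\eqref{sep}, inputs with $a=a'$ are never separated. Thus distinct words of an unambiguous code $C$ send distinct sequences to $V$, and $|C|\le q^{ki}$. If equality holds, then every sequence occurs. The $q^k$ codewords that send $0$ to $V$ in rounds $2,\dots,i$ are then pairwise separated in round $1$. This proves (1).

By~\eqref{sep}, a one-shot code for $\fP$ gives a code of the same size with length $n$ and minimum distance $d>2t$, that is, a one-shot code for $\fH_{n,t}$. The Plotkin bound says that such a code has at most $d/(d-\theta n)\le(\theta+\eps)/\eps\le1/\eps$ words.
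\end{proof}

\section{Multishot Capacity and Moving Adversaries}\label{multi}

We first describe the outer code in terms of graphs. We then turn graphs into words on the vulnerable edges, and finally compute the capacities.

\subsection{Deferring a Difference}

Let $[N]=\{0,\dots,N-1\}$, and let $e_a$, $a\in[N]$, be the standard basis of $\Z_q^N$.

\begin{definition}\label{graphs}
Let $G_1$ and $G_2$ be complementary graphs on $[N]$. The graph $L(G_1,G_2)$ has vertex set $X=\Z_q^N\times[N]$. Its vertices $(x,a)$ and $(x',a')$ are adjacent if one of the following holds:
\begin{enumerate}[label=(E\arabic*)]
\item\label{E1} $x=x'$ and $aa'$ is an edge of $G_1$;
\item\label{E2} $x-x'=e_b-e_{b'}$ for some edge $bb'$ of $G_2$.
\end{enumerate}
The graph $H(G_1,G_2)$ is the subgraph on $X$ formed by the edges with $a\ne a'$.
\end{definition}

\begin{proposition}\label{defer}
Let $1\le M\le N$ and $i\ge1$. There is a set $D\subseteq(\Z_q^N\times[M])^i$ of size $M^{i-1}$ such that any two distinct members of $D$ are adjacent in $H(G_1,G_2)$ in some coordinate.
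\end{proposition}

\begin{proof}
For each $(a_1,\dots,a_i)\in[M]^i$ with $a_1+\dots+a_i\equiv0\pmod M$, put into $D$ the word
\[
\big((x_1,a_1),\dots,(x_i,a_i)\big),\qquad\text{where } x_j=\sum_{l<j}e_{a_l}.
\]
Two distinct sequences $(a_l)$ and $(a'_l)$ of this kind differ in at least two positions. Let $j<j'$ be the first two. We have $x_j=x_j'$. If $a_ja_j'$ is an edge of $G_1$, then coordinate $j$ satisfies~\ref{E1}. Otherwise $a_ja_j'$ is an edge of $G_2$. Since $x_{j'}-x'_{j'}=e_{a_j}-e_{a_j'}$, coordinate $j'$ then satisfies~\ref{E2}, and $a_{j'}\neq a'_{j'}$.
\end{proof}

\subsection{From Graphs to Words}

\begin{definition}
A graph $G$ has \textbf{advantage} $\beta\in[0,1]$ if there is a random function $f$ from its vertex set to $\Z_q$ such that $\Pr[f(u)=f(v)]\le(1-\beta)/q$ for every edge $uv$.
\end{definition}

A uniformly random function shows that every graph has advantage $0$.

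\begin{lemma}\label{sample}
Let $G$ have $m$ vertices and advantage $\beta$. Let $\eps>0$, and let $\ell>\eps^{-2}\ln m$ be an integer. There is a map $\Phi$ from the vertices of $G$ to $\mA^\ell$ such that
\[
\dH(\Phi(u),\Phi(v))\ge(\theta+\beta/q-\eps)\,\ell\qquad\text{for every edge }uv.
\]
\end{lemma}

\begin{proof}
Let the coordinates of $\Phi$ be independent copies of $f$. The expected distance along an edge is at least $(\theta+\beta/q)\ell$. By Hoeffding's inequality, a given edge violates the claim with probability at most $e^{-2\eps^2\ell}<m^{-2}$. A union bound over the edges finishes the proof.
\end{proof}

The next lemma is the hyperplane rounding of~\cite{GW}.

\begin{lemma}\label{round}
Let $0<\rho\le1$. Suppose that the vertices $a$ of $G$ can be assigned unit vectors $u_a$ such that $\langle u_a,u_b\rangle\le-\rho$ for every edge $ab$. Then $G$ has advantage $\rho/q$.
\end{lemma}

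\begin{proof}
Let $s_a\in\{\pm1\}$ be the sign of $\langle u_a,\xi\rangle$, where $\xi$ is a standard Gaussian vector. For an edge $ab$ we have $\E[s_as_b]=\frac2\pi\arcsin\langle u_a,u_b\rangle\le-\rho/2$. Given the signs, choose the values $f(a)$ independently. Take the symbol $0$ with probability $(1+s_a)/q$, the symbol $1$ with probability $(1-s_a)/q$, and each other symbol with probability $1/q$. Then
\[
\Pr[f(a)=f(b)]=\frac{q+2\,\E[s_as_b]}{q^2}\le\frac{1-\rho/q}{q}.\qedhere
\]
\end{proof}

\begin{lemma}\label{combine}
If the complementary graphs $G_1$ and $G_2$ have advantages $\beta_1$ and $\beta_2$, then $L(G_1,G_2)$ has advantage $\beta_1\beta_2/(2q)$.
\end{lemma}

\begin{proof}
Let $f_1$ and $f_2$ be the corresponding random functions, let $r:\Z_q^N\to\Z_q$ be a uniformly random function, and let $p=\beta_1/(2q)$. Making all choices independently, define $f$ on the whole of $X$ by
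\[
f(x,a)=\sum_{b\in[N]}x_bf_2(b)\ \text{ with probability }p,\qquad f(x,a)=f_1(a)+r(x)\ \text{ otherwise}.
\]
The ends of an edge of type~\ref{E1} receive the same value with probability at most $p+(1-\beta_1)/q=(1-\beta_1/2)/q$. For an edge of type~\ref{E2}, the difference of the two values is $f_2(b)-f_2(b')$ in the first case. In the second case it is uniform, because $x\ne x'$. The probability of equality is therefore at most $p(1-\beta_2)/q+(1-p)/q=(1-p\beta_2)/q$. Since $p\beta_2\le\beta_1/2$, the claim follows.
\end{proof}

By the Plotkin bound, the complete graph on $[N]$ cannot have advantage of order larger than $1/N$. The next result splits it into two graphs whose advantages have a product of about $N^{-1/2}$. This is the origin of the factor two. The proof is in Appendix~\ref{app}.

\begin{proposition}\label{split}
For every $\gamma>0$ and all sufficiently large $N$, there are complementary graphs $G_1,G_2$ on $[N]$ and unit vectors $u_a,v_a$, $a\in[N]$, such that
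\[
\langle u_a,u_b\rangle\le-N^{-\gamma}\ \text{ for all edges $ab$ of $G_1$},\qquad
\langle v_a,v_b\rangle\le-N^{-1/2-\gamma}\ \text{ for all edges $ab$ of $G_2$}.
\]
\end{proposition}

\subsection{Multishot Capacity of the Bypass Networks}

We are now in a position to prove the main result.

\begin{theorem}\label{main}
For every $q\ge2$ and $0<\eta<1$ there is $\eps_0>0$ with the following property. Let $n$ and $t$ be positive integers such that
\[
2t=(\theta+\eps)n,\qquad 0<\eps\le\eps_0,\qquad n\ge\eps^{-5},
\]
and put $\lambda=\log_q(1/\eps)$. Then the following hold in Scenario A.2.
\begin{enumerate}[label=\textup{(\arabic*)}]
\item For every integer $k$ with $\lambda<k\le(2-\eta)\lambda$, the network $\fP=\fP_{k,n,t}$ satisfies
\[
\lambda-6\le C_1(\fP)\le\lambda\qquad\text{and}\qquad\Big(1-\frac1i\Big)k\le C_i(\fP)<k\quad\text{for all }i\ge1.
\]
In particular, $C_i(\fP)$ converges to the Singleton Cut-Set Bound.
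\item We have $\lambda-6\le C_1(\fH_{n,t})\le\lambda$ and $C_2(\fH_{n,t})\ge(2-\eta)\lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
Throughout, $\eps_0$ is sufficiently small in terms of $q$ and $\eta$. In particular, each of $n$, $2t$ and $n-2t$ is at least $n/(2q)$, and $k\le n-2t$. All the upper bounds, including the strict one, follow from Proposition~\ref{easy}. We turn to the lower bounds.

\medskip\noindent\textbf{The graphs.}
Let $N=\lceil\eps^{-(2-\eta)}\rceil$, so that $q^k\le N\le\eps^{-2}$. Take $G_1$ and $G_2$ from Proposition~\ref{split}, with $\gamma=\eta/16$. By Lemmas~\ref{round} and~\ref{combine}, both $L(G_1,G_2)$ and $L(G_2,G_1)$ have advantage
\[
\frac{N^{-1/2-\eta/8}}{2q^3}\ \ge\ \frac{\eps^{1-\eta/4}}{4q^3}\ \ge\ 5q\eps.
\]
Here we used $(2-\eta)(1/2+\eta/8)\le1-\eta/4$. Their vertex set $X$ satisfies
\[
\eps^{-2}\ln|X|\le2\eps^{-4}\ln q<n/(2q).
\]
Hence Lemma~\ref{sample} applies, with any $\ell\in\{n,2t,n-2t\}$, to every graph on at most $|X|$ vertices.

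\medskip\noindent\textbf{Many uses of $\fP$.}
Identify $\mA^k$ with $[q^k]$. Apply Lemma~\ref{sample} to the complete graph on $\mA^k$, with advantage $0$, and to $L(G_1,G_2)$. We obtain maps $\mF:\mA^k\to\mA^{n-2t}$ and $\Phi:X\to\mA^{2t}$ with
\begin{align*}
\dH(\mF(a),\mF(a'))&\ge(\theta-\eps)(n-2t)&&\text{for }a\ne a',\\
\dH(\Phi(z),\Phi(z'))&\ge(\theta+4\eps)\,2t&&\text{for }z,z'\text{ adjacent in }L(G_1,G_2).
\end{align*}
Since $2t\ge n/2$, the sum of the two right-hand sides is
\begin{equation}\label{total}
\theta n+\eps(10t-n)\ \ge\ \theta n+\tfrac32\eps n\ >\ 2t.
\end{equation}
Use the network code $\mF$, and transmit a vertex $(x,a)$ with $a\in[q^k]$ as the input $(a,\Phi(x,a))$. By~\eqref{sep} and~\eqref{total}, vertices that are adjacent in $H(G_1,G_2)$ give separated inputs. Proposition~\ref{defer} with $M=q^k$ now yields an unambiguous code of size $q^{k(i-1)}$.

\medskip\noindent\textbf{Two uses of $\fH_{n,t}$.}
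Lemma~\ref{sample} gives maps $\Phi_1,\Phi_2:X\to\mA^n$ that send adjacent vertices of $L(G_1,G_2)$ and of $L(G_2,G_1)$, respectively, to words at distance at least $(\theta+4\eps)n>2t$. Encode $(a,b)\in[N]^2$ as $\Phi_1(e_a,b)$ in the first round and as $\Phi_2(e_a,b)$ in the second. Consider two distinct messages $(a,b)$ and $(a',b')$. If $a\ne a'$, then $aa'$ is an edge of $G_2$ or of $G_1$, and~\ref{E2} holds in the first or the second round, respectively. If $a=a'$, then $bb'$ is an edge of $G_1$ or of $G_2$, and~\ref{E1} holds in the first or the second round, respectively. Thus $C_2(\fH_{n,t})\ge\log_qN\ge(2-\eta)\lambda$.

\medskip\noindent\textbf{One use.}
Let $M=\lfloor1/(5q^2\eps)\rfloor$. The vertices of a regular simplex and Lemma~\ref{round} show that the complete graph on $[M]$ has advantage $5q\eps$. Lemma~\ref{sample} with $\ell=n$ gives a one-shot code of size $M$ for $\fH_{n,t}$. Since $M\le q^k$, the same lemma with $\ell=2t$, together with $\mF$ and~\eqref{total}, gives one for $\fP$. Finally, $M\ge1/(10q^2\eps)\ge q^{\lambda-6}$.
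\end{proof}

\begin{corollary}\label{half}
Let $q\ge2$ and $0<\delta<1/2$. For every sufficiently large integer $k$ there is a Bypass Network $\fP$ with Singleton Cut-Set Bound $k$ such that, in Scenario A.2,
\[
C_1(\fP)\le(1/2+\delta)k\qquad\text{and}\qquad\lim_{i\to\infty}C_i(\fP)=k.
\]
\end{corollary}

\begin{proof}
Choose $\eta\in(0,1)$ with $1/(2-\eta)<1/2+\delta$. Choose a rational $\eps$ with $k/(2-\eta)\le\log_q(1/\eps)\le(1/2+\delta)k$, and then $n\ge\eps^{-5}$ such that $(\theta+\eps)n$ is an even integer. For large $k$ we have $\eps\le\eps_0$, and Theorem~\ref{main} applies.
\end{proof}

\begin{remark}
The upper bound $k$ also holds in Scenario A.1. Indeed, two codewords that send the same sequence to $V$ can be confused by always attacking the first half of the bypass for one of them and the second half for the other. Our codes work in Scenario A.1 as well. On the networks of Theorem~\ref{main}(1), the two scenarios therefore have the same limiting capacity, and the adversary gains nothing in the limit by moving.
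\end{remark}

\subsection{Multishot Capacity with Several Adversaries}

We now let several adversaries act on pairwise disjoint sets of edges, as in~\cite{RK}. In every round, each of them corrupts up to $t$ edges of its own set, and may change these edges from round to round. The sets $\Omega_\mF(x)$ and the capacities $C_i$ are defined as before. In this subsection $q=2$, and $\omega(G)$ is the largest size of a clique of $G$. We identify an edge of a graph with its indicator vector over $\F_2$.

\begin{lemma}\label{star}
Let $G$ be a graph with vertex set $Y$, and let $Z\subseteq\F_2^Y$. If the sum of any two distinct members of $Z$ is an edge of $G$, then $|Z|\le\max\{4,\omega(G)\}$.
\end{lemma}

\begin{proof}
After a translation we may assume that $0\in Z$. The other members of $Z$ are then edges of $G$, and any two of them share a vertex. If there are at least four of them, they form a star. The leaves of this star are pairwise adjacent, so together with the center they form a clique of size $|Z|$.
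\end{proof}

\begin{theorem}\label{several}
Let $q=2$ and $k\ge2$. There is a network $\fR_k$, in which all paths from $S$ to $T$ have length two, with several adversaries on disjoint sets of edges entering $T$, such that
\[
C_1(\fR_k)\le2\log_2k+2\qquad\text{and}\qquad\Big(1-\frac1i\Big)k\le C_i(\fR_k)\le k\quad\text{for all }i\ge1.
\]
\end{theorem}

\begin{proof}
Let $N=2^k$. Erd\H{o}s~\cite{Erdos} proved that the Ramsey numbers satisfy $R(s,s)>2^{s/2}$ for $s\ge3$. Hence there are complementary graphs $G_1,G_2$ on $[N]$ without cliques of size $2k$. Let $H=H(G_1,G_2)$, with vertex set $X$. In a clique of $H$, at most $2k$ vertices share a first component, by~\ref{E1}. There are at most $2k$ distinct first components, by~\ref{E2} and Lemma~\ref{star}. Thus $\omega(H)\le4k^2$.

We say that $f\in\F_2^X$ \emph{cuts} an edge $h$ of $H$ if $f\cdot h=1$, that is, if $f$ takes different values at the ends of $h$. For every $f$ that cuts some edge, $\fR_k$ has a node $V_f$ with one reliable incoming edge from $S$. For every edge $h$ of $H$, it has a set $\mU_h$ consisting of one edge from $V_f$ to $T$ for each $f$ that cuts $h$, with one of these edges doubled. Then $|\mU_h|=2t+1$, where $t=2^{|X|-2}$. Each set $\mU_h$ has its own adversary of power $t$.

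Two inputs are separated if and only if, for some $h$, their error-free outputs differ on all of $\mU_h$. For any network code, this requires that
\begin{equation}\label{cut}
\text{for some $h$, the inputs differ at every node $V_f$ such that $f$ cuts $h$.}
\end{equation}
If all nodes forward their symbol, then~\eqref{cut} is also sufficient.

Let the nodes forward, and transmit $z\in X$ by sending $f(z)$ to $V_f$. Adjacent vertices of $H$ are then separated, so Proposition~\ref{defer} gives $C_i(\fR_k)\ge(1-1/i)k$. For the upper bound, consider the $k$ functions that map $(x,a)$ to the binary digits of $a$. Every edge of $H$ is cut by one of them. By~\eqref{cut}, two codewords that always agree at the corresponding nodes are never separated. Hence $C_i(\fR_k)\le k$.

Finally, let $C$ be an unambiguous one-shot code for some network code. For each pair of distinct codewords $c,c'$, choose an edge $h_{cc'}$ as in~\eqref{cut}. Three bits cannot be pairwise different. So, for distinct $c,c',c''$, the system
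\[
f\cdot h_{cc'}=f\cdot h_{cc''}=f\cdot h_{c'c''}=1
\]
has no solution $f$. An odd number of these three nonzero vectors must therefore sum to zero, which gives $h_{cc'}+h_{cc''}=h_{c'c''}$. Fix $c$. The set $Z=\{0\}\cup\{h_{cc'}:c'\ne c\}$ has $|C|$ elements and satisfies the hypothesis of Lemma~\ref{star} for $H$. We conclude that $|C|\le4k^2$.
\end{proof}

\section{A Multishot Plotkin Bound}\label{bound}

Theorem~\ref{main} shows that the Plotkin bound can fail by a factor of almost two in Scenario A.2, when capacity is measured per use. A weaker form of it survives. The proof uses the polynomials of Newman~\cite{Newman}, combined as in~\cite{BRS}. A similar positivity argument for several inner products appears in the geometric lemma of~\cite{Ramsey}.

\begin{theorem}[Multishot Plotkin Bound]\label{plotkin}
Let $\mN$ be a network with a single adversary of power $t$. Suppose that the terminal has $n$ incoming edges, that all of them are vulnerable, and that $2t\ge(\theta+\eps)n$ with $0<\eps\le1$. Put $K=\lceil\log_2(1/\eps)\rceil$. Then, in Scenario A.2,
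\[
C_i(\mN)\le\Big(\frac1i+\lceil\log_9(2i)\rceil\,(K+1)(K+2)\Big)\log_q2 .
\]
\end{theorem}

\begin{proof}
Let $C$ be unambiguous, and let $y_j(c)\in\mA^n$ be the word that $T$ receives in round $j$ when $c$ is sent and no error occurs. Put
\[
s_j(c,c')=1-\frac{\dH(y_j(c),y_j(c'))}{\theta n}.
\]
Representing the $q$ symbols by the vertices of a regular simplex shows that $s_j$ is a Gram matrix of unit vectors. For $c\ne c'$ there is a round $j$ in which the distance exceeds $2t$, and then $s_j(c,c')\le-\eps$.

Let $d=\lceil\log_9(2i)\rceil$ and $P(s)=\prod_{l=0}^K(s+2^{-l})^{2d}$. This polynomial has nonnegative coefficients and is nonnegative on the real line. Let $\eps\le s\le1$. Then $|2^{-l}-s|\le2^{-l}+s$ for all $l$. Moreover, $2^{-l}\le s\le2^{1-l}$ for some $l\in\{0,\dots,K\}$, and for this $l$ we have $|2^{-l}-s|\le(2^{-l}+s)/3$. Hence
\begin{equation}\label{newman}
P(s)\ge9^dP(-s)\ge2i\,P(-s)\qquad\text{for }\eps\le s\le1.
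\end{equation}
Define
\[
Q(s_1,\dots,s_i)=\sum_{j=1}^i\big(2P(s_j)-P(-s_j)\big)\prod_{l\ne j}P(s_l).
\]
The polynomial $Q$ has nonnegative coefficients, and its constant term is $iP(0)^i$. For every $j$ we have $Q\le\big(2iP(s_j)-P(-s_j)\big)\prod_{l\ne j}P(s_l)$. By~\eqref{newman}, it follows that $Q\le0$ whenever some $s_j$ lies in $[-1,-\eps]$.

Entrywise products of positive semidefinite matrices are positive semidefinite. Thus every monomial in the $s_j(c,c')$ has a nonnegative sum over all pairs $(c,c')$, and
\[
|C|^2\,iP(0)^i\le\sum_{c,c'\in C}Q\big(s_1(c,c'),\dots,s_i(c,c')\big)\le|C|\,Q(1,\dots,1)\le|C|\,2iP(1)^i.
\]
Since $P(1)/P(0)=\prod_{l=0}^K(2^l+1)^{2d}\le2^{d(K+1)(K+2)}$, the result follows.
\end{proof}

For fixed $q$, the networks of Theorem~\ref{main} therefore satisfy $C_i=O\big(C_1^2\log(2i)\big)$. For fixed $q$ and $\eps$, Theorem~\ref{plotkin} also shows that $C_i(\mN)/n$ tends to $0$ as $n$ grows, as long as $\log i=o(n)$.

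\section{Conclusion}\label{conclusion}

Repeated use of a network can give a large gain even when the adversary moves freely and the nodes have no memory. The gain can close the whole gap between the one-shot capacity and the Singleton Cut-Set Bound. Table~\ref{table} collects the results.

\begin{table}[h!]
\renewcommand{\arraystretch}{1.5}
\centering\resizebox{\columnwidth}{!}{
\begin{tabular}{|c|c|c|c|c|}
\hline
Network & Setting & $C_1$ & Multishot capacity & Result\\
\hline
$\fP_{k,n,t}$, $\lambda<k\le(2-\eta)\lambda$ & one adversary, any $q$ & $\lambda-O(1)$ & $(1-1/i)k\le C_i<k$ & Theorem~\ref{main}\\
\hline
$\fH_{n,t}$ & one adversary, any $q$ & $\lambda-O(1)$ & $(2-\eta)\lambda\le C_2\le O(\lambda^2)$ & Theorems~\ref{main}, \ref{plotkin}\\
\hline
$\fR_k$ & several adversaries, $q=2$ & $\le2\log_2k+2$ & $(1-1/i)k\le C_i\le k$ & Theorem~\ref{several}\\
\hline
\end{tabular}}
\caption{Capacities in Scenario A.2. In the first two rows, $n$, $t$, $\eta$ and $\lambda$ are as in Theorem~\ref{main}.}\label{table}
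\end{table}

Our bounds do not determine the multishot capacity of $\fH_{n,t}$. In particular, they do not decide whether $\sup_iC_i(\fH_{n,t})$ stays bounded when $\eps$ is fixed and $n$ grows. The networks that we construct have vulnerable edges entering the terminal and a large adversarial power. The method does not settle Scenario A.2 for the families $\mathfrak A_t$ and $\mathfrak B_s$ of~\cite{BKR,CMRS}, in which only the edges leaving the source are vulnerable.

\appendix

\section{Proof of Proposition~\ref{split}}\label{app}

Fix integers $r>1/(2\gamma)$ and $J>r/\gamma$, and let $m=\lfloor N^{2\gamma}\rfloor$. All constants below may depend on $\gamma$, $r$ and $J$, but not on $N$. Let $x$ and $y$ be independent uniform points of the unit sphere in $\mathbb R^m$, and put $\sigma=\sqrt m\,\langle x,y\rangle$. As $m\to\infty$, the variable $\sigma$ converges to a standard Gaussian, in distribution and in every moment.

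\paragraph{A function with vanishing moments.}
Let $I=[-2,-1]$. We look for a polynomial $p$ of degree at most $J$ such that
\[
\E\big[p(\sigma)\mathbf 1_I(\sigma)\sigma^j\big]=\E[\sigma^j]\qquad\text{for }0\le j\le J.
\]
This is a linear system for the coefficients of $p$, with matrix $\big(\E[\sigma^{j+l}\mathbf 1_I(\sigma)]\big)_{0\le j,l\le J}$. The matrix converges to the Gram matrix of $1,s,\dots,s^J$ for the Gaussian measure on $I$, which is positive definite. The right-hand sides converge as well. For large $N$ there is therefore a solution with bounded coefficients. The function $g(s)=1-p(s)\mathbf 1_I(s)$ then satisfies, for some constant $B\ge1$,
\begin{equation}\label{gprops}
|g|\le B,\qquad g(s)=1\ \text{ for }s>-1,\qquad\E[g(\sigma)\sigma^j]=0\ \text{ for }0\le j\le J.
\end{equation}

\paragraph{The associated operator.}
Consider the integral operator with kernel $g(\sqrt m\,\langle x,y\rangle)$ on the sphere, with the uniform probability measure. By the Funk--Hecke formula, it acts on the spherical harmonics of degree $j$ as a scalar $\mu_j=\E[g(\sigma)Z_j(\sigma)]$, where $Z_j$ is a polynomial of degree $j$. By~\eqref{gprops}, we have $\mu_j=0$ for $j\le J$. For $j>J$, the space of these harmonics has dimension
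\[
d_j\ge\binom{m+j-2}{j}\ge\binom{m+J-2}{J}\ge\frac{(m-1)^J}{J!}.
\]
Computing the Hilbert--Schmidt norm gives $\sum_jd_j\mu_j^2=\E[g(\sigma)^2]\le B^2$. The operator norm is thus at most $B\sqrt{J!}\,(m-1)^{-J/2}$. Since $\gamma J>r$, this is at most $N^{-r}$ for large $N$. Consequently, for all bounded measurable functions $\varphi$ and $\psi$,
\begin{equation}\label{cutnorm}
\big|\E\big[g(\sqrt m\,\langle x,y\rangle)\varphi(x)\psi(y)\big]\big|\le N^{-r}\|\varphi\|_\infty\|\psi\|_\infty.
\end{equation}

\paragraph{Sampling.}
Let $u_a$, $a\in[N]$, be independent uniform points of the sphere. Let $W$ be the symmetric matrix with zero diagonal and $W_{ab}=g(\sqrt m\,\langle u_a,u_b\rangle)$ for $a\ne b$. We bound its norm by the trace method, as in~\cite{FK}. The number $\E\operatorname{tr}W^{2r}$ is a sum, over the closed walks of length $2r$ in the complete graph on $[N]$, of the expected product of the entries along the walk.

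Suppose that a walk traverses some pair $\{a,b\}$ exactly once. Condition on all points other than $u_a$ and $u_b$. The product then has the form $W_{ab}\,\varphi(u_a)\psi(u_b)$, with $\|\varphi\|_\infty\|\psi\|_\infty\le B^{2r}$. By~\eqref{cutnorm}, the walk contributes at most $B^{2r}N^{-r}$. There are at most $N^{2r}$ such walks.

Every other walk uses at most $r$ distinct pairs, and hence visits at most $r+1$ vertices. There are at most $(r+1)^{2r}N^{r+1}$ such walks, and each contributes at most $B^{2r}$. Altogether, $\E\operatorname{tr}W^{2r}=O(N^{r+1})$. For large $N$ we can therefore fix the points $u_a$ so that the spectral norm of $W$ satisfies
\[
\|W\|\le\big(\operatorname{tr}W^{2r}\big)^{1/(2r)}=O\big(N^{1/2+1/(2r)}\big)\le N^{1/2+\gamma}.
\]

\paragraph{The two graphs.}
Let $G_1$ consist of the pairs $ab$ with $\sqrt m\,\langle u_a,u_b\rangle\le-1$, and let $G_2$ be its complement. On the edges of $G_1$ we have $\langle u_a,u_b\rangle\le-m^{-1/2}\le-N^{-\gamma}$. The matrix $\mathrm{Id}-N^{-1/2-\gamma}W$ is positive semidefinite and has unit diagonal, so it is the Gram matrix of unit vectors $v_a$. On the edges of $G_2$ we have $W_{ab}=1$ by~\eqref{gprops}, and so $\langle v_a,v_b\rangle=-N^{-1/2-\gamma}$.\qed

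\end{document}
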